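# Resolving to One Live Copy in a Network of Caches: How Much Control Traffic Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content resolution system need not know what every cache holds. It only has to name a cache that holds the requested item. We determine the control traffic this task requires, over all causal protocols, when items enter and leave the caches independently. Let $\epsilon$ be the probability that none of the $r$ named caches holds the item. Suppose absence times are exponential and residence times have a density and a finite mean. As $\epsilon\to0$, the minimum rate per item is $(\kappa/2r+o(1))\ln^2(1/\epsilon)$ without feedback to the caches, and $(h_*+o(1))\ln(1/\epsilon)$ with feedback. The constants $\kappa$ and $h_*$ are explicit functions of the eviction hazard. For LRU caches in the characteristic-time model, the two orders fall to $\ln(1/\epsilon)$ and $1$. For exponential residence times and $r=1$, we find the rate with feedback exactly at every $\epsilon$, and the rate without feedback to within a factor $1-O(\rho)$ at small occupancy $\rho$. The lower bounds hold for any number of caches and items, and the upper bounds hold when both numbers are large.

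## I. Introduction

In a resolution-based content network, the forwarding plane stores items and the control plane tells users where to find them. Cache contents keep changing, so the caches must keep reporting to a Content Resolution System (CRS). The architecture scales only if this stream of reports is small.

Azimdoost, Westphal and Sadjadpour [1] quantified the stream by requiring the CRS to track every item in every cache, within given false-negative and false-positive probabilities. For fixed per-cache parameters, their update rate is linear in the number of caches. A user, however, needs just one copy. How little traffic suffices if the CRS is judged only by whether its answer is right?

The answer does not grow with the number of caches. It depends on whether a cache can foresee its evictions, and on whether it is told that the CRS relies on it. Without such feedback, order $\ln(1/\epsilon)$ copies must be advertised, so that at least one is likely to be available. If evictions cannot be foreseen, each advertised copy must also spend order $\ln(1/\epsilon)$ bits on the time of its eviction. We prove that no protocol avoids the product of these two costs.

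Our contributions, all for independent caches and items, are as follows.

- For a general residence-time density, we find the leading term of the minimum rate as $\epsilon\to0$, with and without feedback (Theorem 1). If the eviction hazard is bounded away from zero, feedback saves a factor of order $\ln(1/\epsilon)$.
- For characteristic-time LRU, we show that both rates are one logarithm smaller. The constants in our bounds meet as the occupancy tends to zero (Theorem 2).
- For exponential residence times and a single named cache, we give non-asymptotic formulas. The one with feedback is exact. The one without feedback, for occupancy below $1/2$, is exact on a stated range and tight to an explicit factor elsewhere (Theorem 3).

Section II reviews earlier work and Section III sets up the model. Section IV proves the theorems and compares them with [1]. Section V applies them to the total retrieval cost, and Section VI concludes.

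## II. Related Work

Gallager [2] introduced the rate-distortion view of protocol overhead, and [1] applied it to caches. Summary Cache [3] compresses cache directories with Bloom filters, and [4] studies which caches to access when such summaries are stale. In [1], [3] and [4], every cache is described separately.

The closest information-theoretic work concerns distributed selection. Ren *et al.* [5] study the rate needed to find an arg max of independent sources, and the savings from distortion and interaction. Ma, Ishwar and Gupta [6] show large gains from interaction for symmetric functions. The sources in both papers are memoryless, so a report never goes stale, and staleness is what produces our second logarithm. Kostina and Hassibi [7] treat causal distributed coding with memory and evaluate it for noisy observations of one Gaussian source.

Causal tracking of a single two-state Markov source is studied in information theory [8] and in economics [9], [10]. Our proof of Theorem 3 borrows the latter's device of working with posteriors and holding them in place against their drift. For Markov sources, the quantity in Lemma 1 is the nonpredictive information of [11]. Our protocols also use two systems ideas: choosing nodes by age [12], and leases [13].

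To our knowledge, the rate needed to keep a valid pointer into a set of changing caches has not been determined before.

## III. Protocol Overhead Model

There are $N$ caches and $M$ items. Let $S_{ij}(t)=1$ if cache $j$ holds item $i$ at time $t$, and $S_{ij}(t)=0$ otherwise. These processes are stationary, independent and identically distributed, with occupancy $\rho=P(S=1)\in(0,1)$. Independence across caches is assumed in [1], and independence across items is the usual decoupling approximation [14], [15]. The protocol cannot influence the processes. We consider two kinds of cache.

**Renewal caches.** Independent absence and residence periods alternate. Absences are exponential with rate $\lambda$. Residences have density $f$, survival function $\bar F$ and mean $\tau<\infty$. Evictions then occur at rate $\nu=\rho/\tau=\lambda(1-\rho)$. A cache observes only the past of its own processes.

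The Markov state $X(t)$ is either "absent" or the age $a$ of the copy, which has stationary density $\nu\bar F(a)$. The eviction hazard is $h(a)=f(a)/\bar F(a)$, with $h(\text{absent})=0$. Exponential residence, $h\equiv1/\tau$, models random replacement [15].

**LRU caches.** A cache observes Poisson requests of rate $\lambda$ for each item. It holds the item at time $t$ exactly when a request arrived in $(t-T,t]$, so $\rho=1-e^{-\lambda T}$ [14].

**Protocols.** All parties share a random seed $\omega$, independent of the caches, which contains all the randomness they use. A protocol fixes an ordered schedule of transmission opportunities, each belonging to one cache. The schedule may be arbitrarily dense, but is finite on bounded intervals. At each opportunity, the cache sends a word from a prefix-free set determined by $\omega$ and the earlier messages it knows. Thus any information carried by timing or silence is paid for. As in [1], delivery is immediate.

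In a *push* protocol, a cache knows only its own messages. In a *feedback* protocol, it may know all earlier messages.

At each time, the CRS names at most $r$ caches for each item, and it *fails* if none of them holds the item. The rate $R$ is the expected number of nats sent by all caches together, per item and per unit time. Rate and failure probability are upper limits of averages over items and over $[0,\mathcal T]$, as $\mathcal T\to\infty$.

Let $R_{\rm push}(\epsilon)$ and $R_{\rm fb}(\epsilon)$ be the infima of $R$ over all $N$, all $M$ and all protocols of the given type with failure probability at most $\epsilon$. Table I collects further notation.

| Symbol | Definition |
|---|---|
| $\ell$ | $\ln(1/\epsilon)$ |
| $L(p)$ | $-\ln(1-p)$ |
| $\chi(p)$ | $p/L(p)$, which decreases from $1$ to $0$ on $(0,1)$ |
| $d(u)$ | $u\ln\frac u\rho+(1-u)\ln\frac{1-u}{1-\rho}$ |
| $\mathcal F_t$ | the seed and all messages up to time $t$ |
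| $\pi_j$ | $P(S_{ij}(t)=1\mid\mathcal F_t)$, with $i$ and $t$ suppressed |
| $Y_j$ | $L(\pi_j)$ |
| $q_j(y)$ | $P(Y_j>y\mid\omega)$ |

*Table I. Notation.*

Our lower bounds are continuous in $\epsilon$, so it suffices to prove them on a finite horizon $[0,\mathcal T]$. We write $\langle\cdot\rangle$ for expectation combined with averaging over items and over this horizon.

Fixing the seed and the messages constrains each cache's history separately. This is the rectangle property of communication protocols [16]. The caches therefore remain independent given $\mathcal F_t$, and the conditional failure probability is $\prod_{j\text{ named}}e^{-Y_j}$. Hence
$$\big\langle 1\{\max_jY_j\le y\}\big\rangle\le\epsilon e^{ry}.\tag{1}$$
In a push protocol, $\pi_j$ depends only on $\omega$ and the messages of cache $j$. Given $\omega$, the $\pi_j$ are then independent with mean $\rho$. Applying Jensen's inequality to (1) gives
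$$\Big\langle\sum_jL(q_j(y))\Big\rangle\ge(\ell-ry)^+\qquad\text{for push protocols.}\tag{2}$$

The first lemma says that the caches must supply information as fast as it becomes obsolete. All lemmas are proved in the Appendix.

**Lemma 1.** *Let $\delta>0$, and let $X(t)$ be a function of the history of one item at one cache up to time $t$. Suppose that, given $X(t+\delta)$, the samples $X(t+2\delta),X(t+3\delta),\dots$ are independent of that history. Then every protocol satisfies*
$$R\ge\frac1\delta\Big\langle\sum_jI\big(X_j(t);\mathcal F_t\mid X_j(t+\delta)\big)\Big\rangle .$$

The second lets us design protocols one item at a time.

**Lemma 2.** *Suppose a cache must deliver, for each item, a symbol $V$ from a fixed finite alphabet, drawn from a kernel $P(V\mid X,U)$. The cache knows $X$, both ends know $U$, and the triples are i.i.d. across items. Then $M\,I(X;V\mid U)+O(\ln M)$ expected nats suffice.*

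For a fixed schedule, the overhead per item vanishes as $M\to\infty$. If the symbols are deterministic, the chain rule shows that a record revealed in several pieces costs its total entropy.

## IV. Content Location in Cache Networks

### A. Renewal Caches

Define
$$h_*=\operatorname*{ess\,inf}_{a:\,\bar F(a)>0}h(a),\qquad \kappa=\inf_A\frac{E[h(X);X\in A]}{L(P(X\in A))},$$
where $A$ ranges over sets of ages with positive probability. Then $\chi(\rho)h_*\le\kappa\le h_*$. For random replacement, $h_*=1/\tau$ and $\kappa=\chi(\rho)/\tau$.

**Lemma 3.** *For renewal caches, any protocol, and any $\mathcal F_t$-measurable weights $w_j\in[0,\ell]$,*
$$R\ge\Big\langle\sum_j\big[w_jh(X_j)-\lambda(e^{w_j}-1)(1-\pi_j)\big]\Big\rangle .$$

**Theorem 1.** *For renewal caches with $\lambda$, $f$ and $r$ fixed, as $\epsilon\to0$,*
$$R_{\rm push}(\epsilon)=\Big(\frac{\kappa}{2r}+o(1)\Big)\ln^2\frac1\epsilon,\qquad R_{\rm fb}(\epsilon)=\big(h_*+o(1)\big)\ln\frac1\epsilon .$$

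*Proof.* **Step 1: the cost of confidence.** The lower bounds are trivial if $h_*=0$, so assume $h_*>0$ in Steps 1–3. Fix $y_0$ such that
$$y_0h_*(1-e^{-y_0})\ge\lambda,\qquad e^{-y_0}\le(1-\rho)/2,$$
and let $\ell>y_0$. In Lemma 3 take $w_j=\min(Y_j,\ell)\,1\{Y_j>y_0\}$.

The subtracted term is at most $\lambda1\{Y_j>y_0\}$. On that event, $E[h(X_j)\mid\mathcal F_t]\ge h_*\pi_j\ge\lambda/y_0$. Therefore
$$R\ge\Big\langle\sum_j(w_j-y_0)^+h(X_j)\Big\rangle=\int_{y_0}^{\ell}\Big\langle\sum_jh(X_j)1\{Y_j>y\}\Big\rangle dy.\tag{3}$$

**Step 2: lower bound with feedback.** Given $\mathcal F_t$, cache $j$ contributes to (3) at least
$$h_*\int_{y_0}^\ell(1-e^{-y})1\{Y_j>y\}\,dy\ \ge\ h_*\big(\min(Y_j,\ell)-y_0-1\big).$$
Keep only the named caches. If $g$ is the conditional failure probability, then
$$\sum_{j\text{ named}}\min(Y_j,\ell)\ge\min(-\ln g,\ell)\ge-\ln(g+\epsilon).$$
Since $\langle g\rangle\le\epsilon$, Jensen's inequality gives $R\ge h_*\big(\ell-\ln2-r(y_0+1)\big)$.

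**Step 3: lower bound without feedback.** Every event $G$ satisfies
$$E[h(X);G]\ge\kappa L\big(P(G,S=1)\big).\tag{4}$$
Indeed, among subevents of $\{S=1\}$ of a given probability, the left side is smallest on the ages with the lowest hazard. These can be taken to form a set $A$, because the age law has no atoms.

Condition on $\omega$ and fix $y\ge y_0$. Put $G=\{Y_j>y\}$, $q=q_j(y)$ and $x=e^{-y}$. Then
$$(1-x)q\le P(G,S_j=1\mid\omega)\le\rho,$$
so $1-q\ge1-\rho-x\ge(1-\rho)/2$. Using $q\le L(q)$,
$$L\big((1-x)q\big)=L(q)-\ln\Big(1+\frac{xq}{1-q}\Big)\ge\Big(1-\frac{2x}{1-\rho}\Big)L(q).$$
Combining this with (2), (3) and (4),
$$R\ge\kappa\int_{y_0}^\ell\Big(1-\frac{2e^{-y}}{1-\rho}\Big)(\ell-ry)^+dy=\frac{\kappa\ell^2}{2r}-O(\ell).$$
The error term does not depend on $N$ or $M$.

**Step 4: a push protocol.** Fix a set of ages $A$ with $p=P(X\in A)>0$, and a frame length $D$. Let $m_D$ be the probability that $X(0)\in A$ and this copy is evicted within time $D$. By continuity of translation in $L^1$,
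$$\frac{m_D}{D}=\nu\int_A\frac1D\int_a^{a+D}f(b)\,db\,da\ \longrightarrow\ E[h(X);X\in A]\quad(D\to0).\tag{5}$$
Take $D$ small enough that $\bar p=p-m_D>0$. Put $\beta=L(\bar p)$ and $k=\lceil(\ell+\ln2)/\beta\rceil$. Only caches $1,\dots,k$ transmit.

At the start of each frame, cache $j$ lists the item if $X_j\in A$. It divides the frame into $n_j$ equal slots and reports the eviction of a listed copy at the end of the slot in which it occurs. Later caches use coarser slots:
$$s_j=\Big(\frac{\epsilon\,e^{\beta(j-r)}}{2k^r}\Big)^{1/r},\qquad n_j=\lceil\nu D/s_j\rceil .$$
The CRS names the first $r$ caches that listed the item and have not reported its eviction, or all such caches if there are fewer.

Call a cache *good* if its listed copy is still present, and *stale* if that copy has been evicted but not yet reported. At any time, cache $j$ is good with probability at least $\bar p$. It is stale with probability at most $\nu D/n_j\le s_j$.

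A failure requires that no cache is good, or that $r$ caches are named and all are stale. In the second case, let $j$ be the last one named. Then $r-1$ earlier caches are stale and the other $j-r$ are not good. Since $s_j$ increases with $j$, the failure probability is at most
$$e^{-\beta k}+\sum_{j=r}^k\binom{j-1}{r-1}s_j^r\,e^{-\beta(j-r)}\le\frac\epsilon2+\binom kr\frac{\epsilon}{2k^r}\le\epsilon .$$

The record of cache $j$ in one frame is "not listed", "listed, no report", or "listed, reported in a given slot". Its entropy is at most $\ln3+m_D\ln n_j$. Also $\ln n_j\le(\ell-\beta j)^+/r+O(\ln\ell)$. Summing over $j$ and applying Lemma 2,
$$R_{\rm push}(\epsilon)\le\frac{m_D}{D\beta}\cdot\frac{\ell^2}{2r}+O(\ell\ln\ell).$$
Divide by $\ell^2$ and let $\epsilon\to0$. Then let $D\to0$ using (5), and optimize over $A$.

**Step 5: a feedback protocol.** Keep $A$, $D$ and $k$, and use $n=\lceil2/(\bar p\epsilon)\rceil$ slots per frame. At the start of a frame, the CRS polls caches $1,2,\dots$ until one has $X_j\in A$, and names that cache. If the cache reports an eviction at the end of a slot, polling resumes with the next cache, up to cache $k$.

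The time at which a cache is polled depends only on earlier caches, so its state at that time is stationary. With probability $\bar p$ it answers yes and keeps the copy for a further time $D$, which ends the polling for this frame. Thus cache $j$ is polled with probability $P_j\le(1-\bar p)^{j-1}$, and $\sum_jP_j\le1/\bar p$.

Each polled cache causes at most one stale slot. The failure probability is therefore at most $e^{-\beta k}+1/(\bar pn)\le\epsilon$. The entropy per frame is at most $\sum_jP_j(\ln3+m_D\ln n)$, so
$$R_{\rm fb}(\epsilon)\le\frac{m_D}{D\bar p}\,\ell+O(1).$$
By (5), the coefficient tends to $E[h(X)\mid X\in A]$ as $D\to0$. Take $A=\{h\le h_*+\eta\}$ and let $\eta\to0$. ∎

The separation for $h_*>0$ survives if the feedback itself is charged. In Step 5, cache $j$ only needs to learn whether and when it is polled. This has entropy at most $\ln2+P_j\ln n$, which sums to $O(\ell)$ per frame.

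### B. LRU Caches

An LRU cache can promise to hold a recently requested item for some time. This removes one logarithm. Put
$$c_-=\frac{\ln(1/\rho)}T,\qquad c_+=\min_{0<v<1}\frac{\ln\big(e/(v\rho)\big)}{(1-v)T}.$$

**Theorem 2.** *For characteristic-time LRU caches with $\lambda$, $T$ and $r$ fixed, as $\epsilon\to0$,*
$$\chi(\rho)c_--o(1)\le\frac{R_{\rm push}(\epsilon)}{\ln(1/\epsilon)}\le c_++o(1),\qquad c_--o(1)\le R_{\rm fb}(\epsilon)\le c_+ .$$
*The ratio $c_+/(\chi(\rho)c_-)$ tends to $1$ as $\rho\to0$.*

*Proof.* The values $S(t+T),S(t+2T),\dots$ are independent of the history up to $t$. Lemma 1 with $X=S$ and $\delta=T$ gives $R\ge T^{-1}\langle\sum_jd(\pi_j)\rangle$. Put $y=\sqrt\ell$ and $u=1-e^{-y}$. For small $\epsilon$ we have $u>\rho$, so
$$R\ge\frac{d(u)}T\Big\langle\sum_jq_j(y)\Big\rangle,$$
and $d(u)\to\ln(1/\rho)$. By (1), the average is at least $1-o(1)$ for every protocol.

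For push protocols, Markov's inequality gives $q_j\le\rho/u$, and hence $q_j\ge\chi(\rho/u)L(q_j)$. By (2), the average is then at least $(\chi(\rho)-o(1))\ell$.

For the upper bounds, use frames of length $(1-v)T$. Call a copy *fresh* if it was requested during the time $vT$ before the frame. A fresh copy stays for the whole frame. Its probability is $p=1-e^{-\lambda vT}$, and $p\ge v\rho$ by concavity. The binary entropy of $p$ is at most $p\ln(e/p)$.

Without feedback, $\lceil\ell/L(p)\rceil\le\ell/p+1$ caches say whether their copy is fresh. With feedback, the same caches are polled until one says yes, which takes at most $1/p$ polls on average. Both protocols fail with probability at most $\epsilon$, and Lemma 2 gives the stated rates. The last claim follows by taking $v=1/\ln(1/\rho)$. ∎

### C. Exact Rates for Random Replacement

Now let residence times be exponential, and put $\sigma=\lambda+1/\tau$. Define
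$$J(u)=(u-\rho)\,d'(u)=(u-\rho)\ln\frac{u(1-\rho)}{\rho(1-u)}.$$
This is the sum of the two relative entropies between Bernoulli laws with means $u$ and $\rho$. It is strictly convex, and $J'$ increases from $0$ to $\infty$ on $[\rho,1)$. Let
$$W(\epsilon)=\min\Big\{\int_\rho^1J'\Lambda\,du:\ \Lambda\ge0,\ \int_\rho^1e^{-\Lambda}du\le\epsilon\Big\}.$$
The function $W$ is convex and nonincreasing. Pointwise minimization of $J'(u)\Lambda+J'(z)e^{-\Lambda}$ gives the reverse water-filling solution $\Lambda_z(u)=\ln^+\big(J'(z)/J'(u)\big)$. Thus, for $0<\epsilon<1-\rho$, a unique $z\in(\rho,1)$ satisfies
$$\epsilon=1-z+\frac{J(z)}{J'(z)},\qquad W(\epsilon)=\int_\rho^zJ'(u)\ln\frac{J'(z)}{J'(u)}\,du.\tag{6}$$

**Lemma 4.** *Let $\rho<1/2$, let $\pi\in[0,1]$ be a random variable with mean $\rho$, and put $Q(u)=P(\pi>u)$. Then*
$$EJ(\pi)\ge\int_\rho^{1-\rho}J'L(Q)\,du+\int_{1-\rho}^1J'Q\,du .$$

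**Theorem 3.** *Let residence times be exponential, $r=1$ and $0<\epsilon<1-\rho$. Then*
$$R_{\rm fb}(\epsilon)=\sigma\,(1-\epsilon-\rho)\ln\frac{(1-\epsilon)(1-\rho)}{\epsilon\rho}.$$
*If also $\rho<1/2$, then*
$$\chi\Big(\frac\rho{1-\rho}\Big)\,\sigma W(\epsilon)\le R_{\rm push}(\epsilon)\le\sigma W(\epsilon).$$
*The upper bound is an equality whenever $z\le1-\rho$ in (6), and in particular whenever $\epsilon\ge\rho\,(1+2\ln(1/\rho))$.*

*Proof.* **Step 1: lower bounds.** Put $\gamma=1-e^{-\sigma\delta}$. Without new information, a posterior $u$ moves in time $\delta$ to $u'=(1-\gamma)u+\gamma\rho$. By the Markov property,
$$I\big(S(t);\mathcal F_t\mid S(t+\delta)\big)=E[d(\pi)-d(\pi')].$$
By convexity, $(d(u)-d(u'))/\gamma$ increases to $J(u)$ as $\gamma\downarrow0$, and it is nonnegative. Lemma 1 and monotone convergence give
$$R\ge\sigma\Big\langle\sum_jJ(\pi_j)\Big\rangle.\tag{7}$$
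Since $\langle\max_j\pi_j\rangle\ge1-\epsilon>\rho$, Jensen's inequality gives $R\ge\sigma J(1-\epsilon)$.

For a push protocol, condition on $\omega$. Put $Q_j(u)=P(\pi_j>u\mid\omega)$ and $\Lambda=\sum_jL(Q_j)$. The conditional failure probability $g$ satisfies
$$g\ge E[1-\max_j\pi_j]\ge\int_\rho^1e^{-\Lambda}du.$$
For $u\ge1-\rho$ we have $Q_j\le\rho/(1-\rho)$. Lemma 4 therefore gives $\sum_jEJ(\pi_j)\ge\chi(\frac{\rho}{1-\rho})W(g)$. The general lower bound follows from (7) and the convexity of $W$.

Now suppose $z\le1-\rho$. For $u\ge1-\rho$,
$$J'(u)\sum_jQ_j+J'(z)\prod_j(1-Q_j)\ge J'(z)=\min_{x\ge0}\big[J'(u)x+J'(z)e^{-x}\big].$$
Together with Lemma 4, this yields
$$\sum_jEJ(\pi_j)+J'(z)g\ge\int_\rho^1\min_{x\ge0}\big[J'(u)x+J'(z)e^{-x}\big]du=W(\epsilon)+J'(z)\epsilon.$$
Averaging gives $R\ge\sigma W(\epsilon)$.

Finally, $\epsilon$ decreases with $z$ in (6). At $z=1-\rho$ it is at most $\rho(1+2\ln(1/\rho))$, because $J'(u)\ge(u-\rho)/(u(1-u))$ for $u\ge\rho$.

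**Step 2: labels.** Both protocols use the splitting lemma of [17]. Suppose the item is present with probability $u$, given the labels sent so far. Let $\Pi$ be a finitely supported law with mean $u$. The cache draws a label $v$ with probability $\Pi(v)v/u$ if it holds the item, and $\Pi(v)(1-v)/(1-u)$ otherwise.

By Bayes' rule, $v$ has law $\Pi$ and equals the new conditional probability of presence. By Lemma 2, this *split* costs $E_\Pi d-d(u)$. We use slots of length $\delta$, and the bounds $d(u)-d(u')\le\gamma J(u)$ and $\gamma\le\sigma\delta$.

**Step 3: a push protocol.** Take the optimizer for a failure probability slightly below $\epsilon$. Approximate it from below by a step function $\Lambda(u)=\sum_ma_m1\{u<u_m\}$, with $a_m>0$, $\rho<u_m<1$ and $\int_\rho^1 e^{-\Lambda}<\epsilon$. Let $\Pi$ put mass $a_m/N$ on $u_m$. Put the remaining mass on the point $u_0=\rho-O(1/N)$ that makes the mean equal to $\rho$.

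Each cache starts with a label of law $\Pi$. One slot after sending label $u$, it splits $u'$ into the law that keeps $u$ with probability $1-\gamma$ and redraws from $\Pi$ with probability $\gamma$. Every label then has law $\Pi$, and each slot costs $E_\Pi[d(u)-d(u')]\le\gamma E_\Pi J$.

Since $J(u_0)=O(N^{-2})$, the total rate is at most
$$\sigma NE_\Pi J\ \longrightarrow\ \sigma\sum_ma_mJ(u_m)=\sigma\int_\rho^1J'\Lambda\,du\qquad(N\to\infty).$$
The CRS names the cache with the largest label. It fails with probability at most $1-E[\text{largest label}]+\gamma$, which tends to $\int_\rho^1e^{-\Lambda}du+\gamma$. Taking $\delta$ small and using the continuity of $W$ gives $R_{\rm push}(\epsilon)\le\sigma W(\epsilon)$.

**Step 4: a feedback protocol.** Fix $\zeta\in(1-\epsilon,1)$ and a small $\alpha>0$. A frame has $n$ slots, and each slot has its own group of $k$ caches.

A *search* polls the caches of the current slot's group in turn. Each splits its prior $\rho$ into $\zeta$, with probability $\alpha$, and $(\rho-\alpha\zeta)/(1-\alpha)$ otherwise. The first cache with label $\zeta$ is named. A poll costs $\alpha d(\zeta)+O(\alpha^2)$, so a search costs at most $d(\zeta)+O(\alpha)$ on average.

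Each frame discards all earlier labels and begins with a search. At each later slot boundary, the named cache splits $\zeta'$ into $\zeta$ and $\rho$, with probabilities $1-\gamma$ and $\gamma$. This costs
$$(1-\gamma)d(\zeta)-d(\zeta')\le\gamma\big(J(\zeta)-d(\zeta)\big).$$
The label $\rho$ triggers a new search. If a search finds no cache, the rest of the frame is abandoned.

There are at most $1+n\gamma$ searches per frame on average. The rate is therefore at most $\sigma J(\zeta)+O(\alpha)+O(1/(n\delta))$. The failure probability is at most $1-\zeta+\gamma+n(1-\alpha)^k$. Choose $\delta$ and $\alpha$ small, then $n$ large, then $k$ large. Letting $\zeta\downarrow1-\epsilon$ completes the proof. ∎

### D. Comparison with Per-Cache Tracking

For false-negative probability $\epsilon_1$ and false-positive probability $\epsilon_2$, Theorem 1 of [1] gives the packet rate
$$N\lambda(1-\rho)\Big\{2-\frac{\epsilon_1(1-\rho)}{\rho(1-\rho-\epsilon_2)}-\frac{\epsilon_2\rho}{(1-\rho)(\rho-\epsilon_1)}\Big\}.$$
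Suppose $\rho<1/2$, and that the CRS has positive entries which are right at least half the time. That is, $\epsilon_1<\rho$ and $\epsilon_2\le\rho-\epsilon_1$. The two fractions are then at most $1$ and $\rho/(1-\rho)$, so the expression is at least $N\lambda(1-2\rho)$.

However the two distortions are tuned within this range, the rate stays linear in $N$. Our rates stay bounded. For the purpose of resolution, the rate of [1] can thus be reduced by a factor at least of order $N$ when the catalog is large and $\epsilon$ and the per-cache parameters are fixed.

For example, take random replacement with $r=1$ and $\rho=\epsilon=0.01$. Per item and per mean residence time, Theorem 3 gives $13.1$ bits with feedback. Without feedback, numerical integration of (6) gives about $65$ bits, and the two bounds differ by about $0.5\%$. These are limiting values for large $N$ and $M$. With $10^4$ caches and $10^6$ equally popular items, the formulas of [1] give at least $98$ packets of about $34$ bits each.

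## V. Application to Cost Analysis

We now weigh control traffic against download cost, as [1] does. Suppose requests for an item of size $B$ nats reach the CRS at rate $\Gamma$, independently of the cache states. A failed resolution sends the request to an external server. Let $\xi^{up}$, $\xi^{int}$ and $\xi^{ext}>\xi^{int}$ be the unit costs of updates, internal downloads and external downloads. The part of their total that depends on the protocol is $\xi^{up}(R+K\epsilon)$, where
$$K=\Gamma B(\xi^{ext}-\xi^{int})/\xi^{up}.$$

**Corollary 1.** *With the cache parameters and $r$ fixed, $\inf_\epsilon[R(\epsilon)+K\epsilon]$ behaves as in Table II when $K\to\infty$.*

| | Push | Feedback |
|---|---|---|
| Renewal caches | $(\kappa/2r+o(1))\ln^2K$ | $(h_*+o(1))\ln K$ |
| Characteristic-time LRU | $\Theta(\ln K)$ | $\Theta(1)$ |

*Table II. Minimum cost of updates and failed resolutions, in units of $\xi^{up}$.*

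*Proof.* For the upper bounds, take $\epsilon=1/K$. For the lower bounds, put $\epsilon_0=(\ln K)^3/K$. If $\epsilon\ge\epsilon_0$, then $K\epsilon$ alone exceeds every entry. Otherwise $R(\epsilon)\ge R(\epsilon_0)$, and Theorems 1 and 2 apply with $\ln(1/\epsilon_0)\sim\ln K$. ∎

## VI. Conclusion and Future Work

For independent caches and a large catalog, the control traffic needed to locate one copy does not grow with the size of the network. When the eviction hazard is bounded away from zero and the caches receive no feedback, it grows as the squared logarithm of the inverse failure probability. Feedback removes one logarithm, and the guaranteed residence of characteristic-time LRU removes the other.

Several questions remain. When $h_*=0$, Theorem 1 shows only that the leading terms vanish. The constants in Theorem 2 do not meet at fixed $\rho$. We have also not treated correlated caches, network delay, or the smallest catalog for which the upper bounds are approached.

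## Appendix

**Proof of Lemma 1.** The expected length of the messages is at least their entropy given $\omega$. This is at least the mutual information between $\mathcal F_{\mathcal T}$ and all the histories. The histories are independent, so the length is at least the sum over $(i,j)$ of the information about each one.

Fix one pair $(i,j)$ and an offset $s\in[0,\delta)$. Put $t_k=s+k\delta$ and $X_k=X(t_k)$, and let $t_n$ be the first point beyond $\mathcal T$. The chain rule, applied backward in time, gives
$$I(X_0,\dots,X_n;\mathcal F_{\mathcal T})\ge\sum_{k<n}I(X_k;\mathcal F_{t_k}\mid X_{k+1},\dots,X_n)=\sum_{k<n}I(X_k;\mathcal F_{t_k}\mid X_{k+1}).$$
The equality holds because, given $X_{k+1}$, the later samples are independent of $(X_k,\mathcal F_{t_k})$. Average over $s$, sum over $(i,j)$, and divide by $M\mathcal T$. ∎

**Proof of Lemma 2.** We use the conditional form of the strong functional representation lemma [18, Theorem 1 and (2)]. It states that, for any $(X,U,V)$ with $I=I(X;V\mid U)<\infty$, there is a variable $Z$ independent of $(X,U)$ such that $V$ can be generated as a function of $(X,U,Z)$ and, in bits,
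$$H(V\mid U,Z)\le I+\log_2(I+1)+4.$$
Apply this to the $M$ items jointly. Take $Z$ from a fresh part of the seed, and use a Huffman code given $(U,Z)$. ∎

**Proof of Lemma 3.** Apply Lemma 1 to the Markov state $X$. Let $C=\{S(t+\delta)=0\}$, which fixes the value of $X(t+\delta)$. Then
$$I\big(X(t);\mathcal F_t\mid X(t+\delta)\big)\ge P(C)\,I\big(S(t);\mathcal F_t\mid C\big).$$
For bounded $\phi$, relative entropy satisfies $\mathrm{KL}(P_1\|P_2)\ge E_{P_1}\phi-E_{P_2}(e^\phi-1)$. Take $P_1$ to be the joint law of $(S(t),\mathcal F_t)$ given $C$, take $P_2$ to be the product of its marginals, and put $\phi=wS(t)$. The right side above is then at least
$$E[wS(t)1_C]-P(S(t)=1\mid C)\,E[(e^w-1)1_C].\tag{8}$$

For the second term of (8), note that $P(S(t)=1\mid C)\le\nu\delta/(1-\rho)=\lambda\delta$, and that $E|1_C-(1-S(t))|\le2\nu\delta$. So this term is at most $\lambda\delta\,E[(e^w-1)(1-\pi)]+O(\delta^2)$.

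For the first term, $S(t)1_C$ is the indicator that the copy present at $t$ is evicted within $\delta$, except when an eviction is followed by an insertion in the same interval. That exception has probability at most $\nu\lambda\delta^2$. Given $X(t)$, the future is independent of $w$. Hence
$$\Big|\tfrac1\delta E[wS(t)1_C]-E[wh(X(t))]\Big|\le\ell\nu\int_0^\infty\Big|\frac1\delta\int_a^{a+\delta}f(b)\,db-f(a)\Big|\,da+\ell\nu\lambda\delta .$$
The right side tends to zero with $\delta$, uniformly in $t$ and $w$. Divide (8) by $\delta$, sum over $j$, average, and let $\delta\to0$. ∎

**Proof of Lemma 4.** Put $b=P(\pi\le\rho)>0$ and
$$m=E(\rho-\pi)^+=E(\pi-\rho)^+=\int_\rho^1Q\,du.$$
For $u\le\rho$ we have $J(u)\ge(\rho-u)\ln(\rho/u)\ge(\rho-u)^2/\rho$. By the Cauchy–Schwarz inequality,
$$EJ(\pi)\ge\frac{m^2}{\rho b}+\int_\rho^1J'Q\,du.\tag{9}$$
For $\rho\le u\le1-\rho$,
$$J'(u)=\ln\frac u\rho+\frac{u-\rho}u+\ln\frac{1-\rho}{1-u}+\frac{u-\rho}{1-u}\le\frac{4(u-\rho)}\rho,$$
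because each of the four terms is at most $(u-\rho)/\rho$. On the same range, $L(Q)-Q\le Q^2/(2(1-Q))\le Q^2/(2b)$. Since $Q$ is nonincreasing, $(u-\rho)Q(u)\le\int_\rho^uQ$. Therefore
$$\int_\rho^{1-\rho}J'\,(L(Q)-Q)\,du\le\frac2{\rho b}\int_\rho^1Q(u)\int_\rho^uQ(v)\,dv\,du=\frac{m^2}{\rho b}.$$
Substituting this in (9) proves the lemma. ∎
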